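# Constrained monotone equations with noisy evaluations: a convergent Dai-Kou-type method and the optimal exponent 4n/(n+1) for Lipschitz maps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies monotone equations on a closed convex set in $\mathbb R^n$, $n\ge2$, when evaluations of the map are unbiased and have variance at most $\sigma^2$. A sampled Dai-Kou-type projection method is shown to converge almost surely to a solution whenever the map is continuous and a solution exists. The main result determines the worst-case number of evaluations needed to find, with probability $2/3$, a feasible point with residual at most $\epsilon$. Suppose the map is $L$-Lipschitz, a solution lies within distance $D$ of the starting point, $L,D,\sigma$ are known, $\epsilon\le\sigma$, and $LD/\epsilon$ is large. Then for each fixed $n$ this number is of order
$$\sigma^2(LD)^{2(n-1)/(n+1)}\,\epsilon^{-4n/(n+1)}.$$
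The lower bound holds for all randomized methods. A localization method attains it up to a factor polynomial in $n$, with no logarithmic loss. Only evaluations are counted, not arithmetic operations.

*Keywords:* Nonlinear monotone systems, Convex constraint, Noisy evaluations, Global convergence, Evaluation complexity

## 1. Introduction

Many equilibrium and signal reconstruction models lead to the problem
$$F(x)=0,\qquad x\in C, \tag{1}$$
where $C\subset\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is monotone:
$$(F(x)-F(y))^T(x-y)\ge0\qquad\forall x,y\in\mathbb R^n. \tag{2}$$
When $F$ is an expectation, or its values are measured, it can only be evaluated with noise.

Ahmed *et al.* [1] combined the Dai-Kou direction [2] with the hyperplane projection of Solodov and Svaiter [3]. Their main theorem says that the iterates converge to a solution of (1) if one exists, $F$ is Lipschitz continuous, and evaluations are exact. They also give an R-linear rate under a local error bound. Other projection methods dispense with Lipschitz continuity for exact evaluations; see Hamiss *et al.* [4].

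For noisy evaluations, Iusem *et al.* [5] proved convergence of a hyperplane method for Hölder continuous variational inequalities. For Lipschitz maps and $C=\mathbb R^n$, Chen and Luo [6] reached $\|F(x)\|\le\epsilon$ with $\tilde O(\epsilon^{-2})$ evaluations. This is optimal up to logarithms by Foster *et al.* [7]. Recently, Alacaoglu [8] and Lee and Kim [9] obtained $\tilde O(\epsilon^{-2})$ for the natural and tangent residuals of constrained variational inequalities.

These last bounds do not carry over to (1). For $F(u,v)=(-v,u)$ and $C=\{v=0\}$, every point of $C$ solves the variational inequality, but only the origin solves (1). One can instead apply them on the $r$-neighbourhood of $C$, with $r$ of order $\epsilon/L$. If $\xi$ is normal to that set at $x$ and $\|F(x)+\xi\|\le\eta$, then $r\|\xi\|\le\xi^T(x-x^*)\le\eta\|x-x^*\|$ for a solution $x^*$. This calls for $\eta$ of order $\epsilon^2$ and gives $\tilde O(\epsilon^{-4})$ evaluations. We know of no better bound for (1) with noise.

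The contributions of this paper, for unbiased noise of bounded variance and $n\ge2$, are as follows.

1. The conclusion of the main theorem of [1] holds almost surely for a sampled Dai-Kou-type method, without Lipschitz continuity or exact evaluations (Theorem 1).
2. For Lipschitz maps with known problem constants, $O(\epsilon^{-4n/(n+1)})$ evaluations suffice in each fixed dimension (Theorem 2). The theorem also covers merely continuous maps, given a distance over which $F$ varies by at most $\epsilon/12$.
3. For known $L$ and $\sigma$, one method has convergent iterates and this exponent, and it speeds up under a local error bound (Theorem 3).
4. When $\epsilon\le\sigma$ and $\epsilon$ is small, no method improves on item 2 in the worst case, even if $C$ is a half-space (Theorem 4).

The exponent is thus $8/3$ in the plane and $3$ in $\mathbb R^3$, and it increases to $4$. The main novelty lies in Theorems 2 and 4.

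Several tools are borrowed. The localization is a noisy centre-of-gravity method [10]; see [11] for a recent use of noisy cuts at symmetric vertices of an ellipsoid. Lemma 3 is related to the transportation formula for enlargements of monotone operators [12]. The final selection is median elimination [13]. The lower bound uses an oracle that is informative only rarely, as in [14].

Section 2 presents the algorithms and Section 3 analyses them. Section 4 gives worst-case test problems, Section 5 an application, and Section 6 the conclusion.

## 2. A sampled Dai-Kou-type method and its algorithms

Throughout, $n\ge2$, $B(c,\rho)$ is a closed Euclidean ball, and $B=B(0,1)$. A *body* is a compact convex set with nonempty interior. Free choices are made by fixed measurable rules. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Assumption 1.** $F$ is continuous and monotone, and the solution set $\bar C$ of (1) is nonempty.

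**Assumption 2.** Conditionally on the past, an evaluation at $x$ has mean $F(x)$ and mean square error at most $\sigma^2$, where $\sigma\ge0$.

The average of $b$ evaluations has mean square error at most $\sigma^2/b$. For $b=1+\lfloor\sigma^2/(q\tau^2)\rfloor$ we call this average a *$(\tau,q)$-estimate*. By Chebyshev's inequality it is *accurate*, meaning that its error is at most $\tau$, with conditional probability at least $1-q$.

The evaluation counts use one more assumption.

**Assumption 3.** We know $\sigma$, a point $x_0\in C$, and positive numbers $\epsilon,r,D$ with $D\ge2r$, such that $B(x_0,D)$ contains a solution $x^*$ and
$$\|F(x)-F(y)\|\le\omega:=\epsilon/12\quad\text{for } x,y\in B(x_0,5D),\ \|x-y\|\le r. \tag{3}$$

Every continuous $F$ satisfies (3) for small $r$. If $F$ is $L$-Lipschitz, $r=\epsilon/(12L)$ will do. Put
$$\kappa=\frac Dr,\qquad \nu=\frac\sigma\epsilon,\qquad m_*=\Big(\frac{\nu^2\kappa^2}{1+\nu^2}\Big)^{\frac1{n+1}},\qquad N_*=(1+\nu^2)^{\frac2{n+1}}(\nu\kappa)^{\frac{2(n-1)}{n+1}}.$$
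Then $m_*\le\kappa^{2/3}$, and for $\nu>0$,
$$N_*=\nu^2\kappa^2/m_*^2=(1+\nu^2)m_*^{n-1}. \tag{4}$$

Let $g_k$ and $h_k$ estimate $F$ at the iterate $x_k$ and at a trial point $z_k\ne x_k$. Set $s_k=z_k-x_k$ and $y_k=h_k-g_k$. Let $w_k=y_k+2\|y_k\|s_k/\|s_k\|$ if $y_k\neq0$, and $w_k=s_k$ otherwise. This replaces the fixed shift used in [1]. The Dai-Kou direction is $d_0=-g_0$ and
$$d_{k+1}=-g_{k+1}+\Big(\frac{g_{k+1}^Tw_k}{s_k^Tw_k}-\frac{\|w_k\|^2\,g_{k+1}^Ts_k}{(s_k^Tw_k)^2}\Big)s_k. \tag{5}$$

**Proposition 1.** The direction (5) is well defined. If $g_k\ne0$, then $d_k\neq0$ and $-g_k^Td_k\ge\frac23\|g_k\|\|d_k\|$.

*Proof.* If $\|p-q\|\le c\|q\|$ with $c<1$, then
$$2p^Tq\ge\|p\|^2+(1-c^2)\|q\|^2\ge2\sqrt{1-c^2}\,\|p\|\|q\|.$$
Taking $c=1/2$ gives $s_k^Tw_k>0$ and $\chi:=\|s_k\|\|w_k\|/s_k^Tw_k\le2/\sqrt3$. Write (5) as $d_{k+1}+g_{k+1}=(g_{k+1}^Tv)s_k$. Expansion gives $\|v\|^2\|s_k\|^2=\chi^2(\chi^2-1)\le4/9$. Now take $c=2/3$, $p=-d_{k+1}$ and $q=g_{k+1}$. ∎

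The projection $P_C$ onto a closed convex set satisfies
$$(P_Cx-P_Cy)^T(x-y)\ge\|P_Cx-P_Cy\|^2, \tag{6}$$
so it is nonexpansive.

**Algorithm 1.** Choose $x_0\in C$, $\beta>0$, lengths $r_k>0$ and batch sizes $b_k\ge1$. For $k=0,1,\dots$:

1. Let $g_k$ be the average of $b_k$ evaluations at $x_k$. Obtain $d_k$ from (5), or take any $d_k\ne0$ if $g_k=0$.
2. Set $z_k=x_k+r_kd_k/\|d_k\|$. Let $h_k,h_k'$ be two successive averages of $b_k$ evaluations at $z_k$.
3. With $a_k=\max\{0,h_k^T(x_k-z_k)\}$ and $Q_k=\|h_k\|^2+\beta^2$, set $x_{k+1}=P_C\big(x_k-(a_k/Q_k)h_k'\big)$.

The second algorithm uses a few precise estimates to enclose a near-zero of $F$ in a body. It then uses many rough estimates on an $(n-1)$-dimensional grid adapted to that body. We need three classical facts.

- **John [15].** Every body $W$ satisfies $o+E\subset W\subset o+nE$ for some point $o$ and some ellipsoid $E$ centred at $0$.
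- **Grünbaum [16].** A closed half-space containing the centroid of a body contains at least $1/\mathrm e$ of its volume.
- **Minty [17].** For continuous monotone $F$ and $\mu>0$, the map $R=(\mathrm{Id}+F/\mu)^{-1}$ is single-valued on $\mathbb R^n$, and both $R$ and $\mathrm{Id}-R$ are nonexpansive.

Fix $M=126n^5$ and $I=\lceil16n\ln M\rceil$.

**Procedure L$(G,X,\varrho,\Lambda,\Gamma,\eta,p)$.** Here $G$ is a map evaluated as in Assumption 2, $X$ is compact and convex, $\varrho\ge0$, and $\Gamma\ge\eta>0$. Go through the levels $j=\lfloor\log_2(\Gamma/\eta)\rfloor,\dots,1,0$, with $\tau_j=2^j\eta$ and $q_j=p/(4nI2^{j+1})$. At each level repeat the following round.

1. Let $\bar c$ be the centroid of $X$ and $W=\bar c+(X-\bar c)/(n+1)$. Take $o,E$ for $W$ as in John's theorem, and let $u_1,\dots,u_n$ be the semi-axis vectors of $E$. Put $Z=\{o\pm u_i/2\}$ and $S=\operatorname{conv}Z$.
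2. For each $z\in Z$, take a $(\tau_j,q_j)$-estimate $g_z$ of $G(z)$. Choose a unit vector $\zeta_z$ with $g_z^T\zeta_z=\|g_z\|$. Take a $(\tau_j,q_j)$-estimate $h_z$ of $G$ at $y_z=z-\varrho\zeta_z$.
3. If one of the $4n$ pairs $(y,g)=(z,g_z)$ or $(y_z,h_z)$ has $g^T(x-y)>3\tau_j\Lambda$ for some $x\in W$, *cut*: replace $X$ by $\{x\in X:g^T(x-y)\le3\tau_j\Lambda\}$. Otherwise end the level.

The call *fails* if $X$ ever has empty interior, or if a level makes $I$ cuts. Otherwise it returns the objects of its last round.

**Algorithm 2.** Let $J\ge0$ be the largest integer with $9^J\le\max\{1,m_*\}$. Put $K=C+rB$, $c_0=x_0$, $\Gamma=8\kappa\omega$, and
$$m_k=9^{J-k},\quad \rho_k=27^{-k}D,\quad \Lambda_k=10\rho_k,\quad \eta_k=\frac{\omega rm_k}{M\Lambda_k},\quad p_k=\frac{2^{-k}}{40},\quad \theta_k=\min\Big\{1,\frac{6n^3}{m_k}\Big\}.$$
Start with $x_0$ as the only candidate, and perform steps 1–3 for $k=0,\dots,J$.

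1. Call L$(F,K\cap B(c_k,4\rho_k),r,\Lambda_k,\Gamma,\eta_k,p_k)$. If it fails, skip step 2.
2. Use the coordinates $\xi$ given by $x=o+\sum_i\xi_iu_i$. Divide each facet of $[-3n^2,3n^2]^n$ into $m_k^{n-1}$ equal cubes. Project their centres onto the returned $X$, using the Euclidean norm of $\xi$. For each resulting point $v$, add the candidate $P_C((1-\theta_k)v+\theta_ko)$.
3. If $k<J$, put $G_k(x)=F(x)+\frac{\eta_k}{3\rho_k}(x-c_k)$ and call L$(G_k,B(c_k,3\rho_k),0,\Lambda_k,\Gamma,\eta_k/(10^6n^2),p_k)$. Let $c_{k+1}$ be a point of the returned $Z$, or $c_k$ if the call fails.
4. Finally, in rounds $l=1,2,\dots$, take an $(\omega/(4l^2),1/(50l^2))$-estimate of $F$ at each remaining candidate. Keep the half, rounded up, with the smallest estimated norms. Return the last remaining candidate.

The third algorithm combines the first two when $F$ is $L$-Lipschitz. It needs $L$ and $\sigma$, but not $D$.

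**Algorithm 3.** Run Algorithm 1 with $r_k=(k+1)^{-1/2}$ and $b_k=\lceil\ln^2(k+2)\rceil$, one iteration per stage. Set $\hat x_0=x_0$. At stage $t\ge1$ put $\epsilon_t=2^{-t}$ and $\delta_t=\epsilon_t/(12L)$.

1. A *trial* $(c,j)$ runs Algorithm 2 a total of $\ell=\lceil32\ln(2tj)\rceil$ times with $(x_0,\epsilon,r,D)=(c,\epsilon_t,\delta_t,2^j\delta_t)$. At each output it takes $\ell$ $(\epsilon_t/4,1/4)$-estimates. The output *passes* if more than half of them have norm at most $3\epsilon_t/4$.
2. Perform the trials $(\hat x_{t-1},j)$ for $1\le j\le t/2$, and then $(x_t,j)$ for $j=1,2,\dots$. Stop at the first output that passes, and call it $\hat x_t$.

## 3. Convergence results

We start with Algorithm 1. Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and put $U_k=\mathbb E_k[a_k^2/Q_k]$.

**Lemma 1.** Under Assumptions 1 and 2, every $\bar x\in\bar C$ satisfies
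$$\mathbb E_k\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\frac{U_k}4+\frac{5r_k^2\sigma^2}{\beta^2b_k}. \tag{7}$$
Suppose also that $\|F(x_k)\|\ge f>0$, that $\sigma^2/b_k\le f^2/576$, and that $\|F(z)-F(x_k)\|\le f/12$ on $B(x_k,r_k)$. Then
$$U_k\ge\frac{r_k^2f^2}{50(f^2+\beta^2)}. \tag{8}$$

*Proof.* Drop the index $k$, and put $\lambda=a/Q\le r/(2\beta)$ and $\Delta=h-F(z)$. By (2), $F(z)^T(x-\bar x)\ge F(z)^T(x-z)$. So, conditionally on everything before $h'$, the expected increase of the squared distance to $\bar x$ is at most
$$-2\lambda a+2\lambda r\|\Delta\|+\lambda^2\big(\|F(z)\|^2+\sigma^2/b\big).$$
We have $\lambda a=\lambda^2Q=a^2/Q$, and
$$2\lambda r\|\Delta\|\le\tfrac14\lambda^2Q+4r^2\|\Delta\|^2/\beta^2,\qquad \|F(z)\|^2\le\tfrac32Q+3\|\Delta\|^2.$$
The increase is therefore at most $-a^2/(4Q)+(r/\beta)^2\big(\frac{19}4\|\Delta\|^2+\frac14\sigma^2/b\big)$. Taking expectations gives (7).

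Under the further hypotheses, both $g$ and $h$ have error at most $f/12$ with probability at least $1/2$. In that event $\|g\|\ge11f/12$ and $\|h-g\|\le f/4\le\frac3{11}\|g\|$, so $\|h\|\ge2f/3$. Proposition 1 gives
$$a\ge\big(\tfrac23-\tfrac3{11}\big)r\|g\|\ge0.3\,r\|h\|.$$
Hence $a^2/Q\ge0.04\,r^2f^2/(f^2+\beta^2)$ in that event, and (8) follows. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) Suppose $r_k\to0$, $\sum r_k^2=\infty$, $\sigma^2/b_k\to0$ and $\sum\sigma^2r_k^2/b_k<\infty$. Then the iterates of Algorithm 1 converge almost surely to a solution of (1). The choice of $r_k,b_k$ in Algorithm 3 meets these conditions for every $\sigma$.

(b) Let Assumption 3 also hold. Run Algorithm 1 on $C\cap B(x_0,D)$ with $\beta=\epsilon$, $r_k=r$ and $b_k=1+\lfloor20000\nu^2\rfloor$. An iterate drawn uniformly from the first $N=\lceil4000\kappa^2\rceil$ has residual at most $\epsilon$ with probability at least $4/5$. This uses $O((1+\nu^2)\kappa^2)$ evaluations.

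*Proof.* (a) The Robbins-Siegmund theorem [18] says the following. If nonnegative adapted variables satisfy $\mathbb E_kY_{k+1}\le Y_k-U_k'+\gamma_k$ with $\sum\gamma_k<\infty$, then almost surely $Y_k$ converges and $\sum U_k'<\infty$.

Apply it to (7) for a countable dense subset of $\bar C$. Almost surely, $\sum U_k<\infty$ and $\|x_k-\bar x\|$ converges for every $\bar x\in\bar C$. Fix such a path, which is then bounded.

Suppose $\|F(x_k)\|\ge f>0$ for all large $k$. Uniform continuity on bounded sets gives (8) for all large $k$, which contradicts $\sum r_k^2=\infty$. So some cluster point $\bar x$ lies in $\bar C$. Since $\|x_k-\bar x\|$ converges, its limit is zero.

(b) By (8), $U_k\ge r^2/100$ whenever $\|F(x_k)\|\ge\epsilon$. Summing (7) with $\bar x=x^*$ gives
$$\frac1N\sum_{k<N}\Pr\{\|F(x_k)\|\ge\epsilon\}\le\frac{400\kappa^2}N+\frac{2000\nu^2}{b_0}\le\frac15.\qquad∎$$

We turn to Procedure L. Call it *accurate* if all its estimates are accurate. It takes at most $4nI$ estimates per level, so it is accurate with probability at least $1-p$. Summing the batch sizes shows that it always uses at most
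$$4nI\big(1+\log_2(\Gamma/\eta)\big)+\frac{64n^2I^2\sigma^2}{p\eta^2} \tag{9}$$
evaluations.

**Lemma 2.** Consider an accurate call in which $G$ is continuous and monotone and the initial $X$ is a body. Suppose that, for this initial $X$:

- $\|G\|\le\Gamma$ on $X$, and $\operatorname{diam}(X+\varrho B)\le\Lambda$;
- $\|G(x)-G(y)\|\le\omega$ for $x,y\in X+\varrho B$ with $\|x-y\|\le\varrho$, where $\omega\varrho\le M\eta\Lambda$;
- some $\tilde x\in X$ has $\|G(\tilde x)\|\le\eta$.

Then the call does not fail, the returned $X$ contains $\tilde x$, and
$$G(z)^T(z-y)\le20n^2\eta\Lambda+\omega\varrho\qquad\text{for all } z\in Z,\ y\in X+\varrho B. \tag{10}$$

*Proof.* In every round $X-X=(n+1)(W-W)$, so
$$X-X\subset3n^2E,\qquad o+\frac{E}{2\sqrt n}\subset S\subset X,\qquad \operatorname{vol}S\ge(6n^{5/2})^{-n}\operatorname{vol}X. \tag{11}$$

*Each cut removes at least $\mathrm e^{-2}$ of the volume.* It removes a point $x=(n\bar c+x')/(n+1)$ with $x'\in X$, and hence a whole closed half-space through $x$. The body $(nX+x')/(n+1)\subset X$ has centroid $x$ and volume at least $\operatorname{vol}X/\mathrm e$. Grünbaum's inequality gives the claim.

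*A round without a cut gives a bound on $G$.* Let $z\in Z$ at level $j$. Since $z+E/2\subset W$, we have $g_z^Tv\le6\tau_j\Lambda$ for all $v\in E$. By (11),
$$G(z)^T(z-x)\le(18n^2+1)\tau_j\Lambda\qquad(x\in X).$$
Since $z\in W$, also $\varrho h_z^T\zeta_z\le3\tau_j\Lambda$. Moreover $\|G(z)\|\le h_z^T\zeta_z+3\tau_j+\omega$, so $\varrho\|G(z)\|\le6\tau_j\Lambda+\omega\varrho$. Adding these bounds gives
$$G(z)^T(z-y)\le20n^2\tau_j\Lambda+\omega\varrho\le2M\tau_j\Lambda\qquad(y\in X+\varrho B). \tag{12}$$

Define the convex function
$$\phi_X(x)=\max_{y\in X+\varrho B}G(y)^T(x-y).$$
By (2) and convexity, the bounds in (12) hold for $\phi_X$ on all of $S$.

*Every level ends and keeps $\tilde x$.* We use induction over the levels. Let $X'\ni\tilde x$ be the body at the start of level $j$. It contains a convex set $S'$ with
$$\operatorname{vol}S'\ge(6n^{5/2})^{-n}\operatorname{vol}X',\qquad \phi_{X'}\le4M\tau_j\Lambda\ \text{ on }S'.$$
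At the first level take $S'=X'$, because $\Gamma<2\tau_j$. At later levels use (11) and (12) from the previous level.

By (2), $\phi_{X'}(\tilde x)\le\eta\Lambda\le\tau_j\Lambda$. Hence $\phi_{X'}\le2\tau_j\Lambda$ at $\tilde x$ and on
$$T=\Big(1-\frac1{4M}\Big)\tilde x+\frac1{4M}S'.$$
Every pair $(y,g)$ at this level has $y\in X'+\varrho B$. So $g^T(x-y)\le\phi_{X'}(x)+\tau_j\Lambda\le3\tau_j\Lambda$ for $x\in T\cup\{\tilde x\}$, and none of these points is removed.

Since $\operatorname{vol}T\ge M^{-2n}\operatorname{vol}X'$, the level makes at most $2\mathrm e^2n\ln M<I$ cuts. This completes the induction, and (12) at $j=0$ is (10). ∎

The next lemma shows that shrinking $S$ towards $\tilde x$ produces a whole region of small residuals.

**Lemma 3.** In Lemma 2 let $G=F$ and $\varrho=r$. For $z\in S$ and $0<\theta\le1$, the point $x=(1-\theta)\tilde x+\theta z$ satisfies
$$\|F(x)\|\le2\omega+\eta+21n^2\theta\eta\Lambda/r.$$

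*Proof.* Choose a unit vector $\zeta$ with $F(x)^T\zeta=\|F(x)\|$, and put $y=x-r\zeta\in X+rB$. Then $\|\tilde x-y\|\le\theta\Lambda+r$. By (2) and the bound on $\phi_X$ that follows from (10),
$$\begin{aligned}r(\|F(x)\|-\omega)&\le F(y)^T(x-y)\\&=(1-\theta)F(y)^T(\tilde x-y)+\theta F(y)^T(z-y)\\&\le\eta(\theta\Lambda+r)+\theta(20n^2\eta\Lambda+\omega r).\end{aligned}$$
Divide by $r$. ∎

The following lemma lets us search a boundary rather than a solid body. It is the reason for the exponent $n-1$ in (4).

**Lemma 4.** Let Assumption 1 hold and let $K$ be closed. Suppose $\tilde x\in K\cap B(c,\rho)$ has $\|F(\tilde x)\|\le\eta/3$, and put $\mu=\eta/(3\rho)$. Then the zero $\tilde y$ of $F(x)+\mu(x-c)$ lies in $B(c,3\rho)$ and has $\|F(\tilde y)\|\le\eta$. If $\tilde y\notin K$, some $x'\in\partial K\cap B(c,3\rho)$ has $\|F(x')\|\le\eta$.

*Proof.* Put $a_0=\tilde x+F(\tilde x)/\mu$. Then $R(a_0)=\tilde x$, $R(c)=\tilde y$, $\|a_0-\tilde x\|\le\rho$ and $\|a_0-c\|\le2\rho$. For $a$ on the segment from $a_0$ to $c$, nonexpansiveness gives
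$$\|R(a)-\tilde x\|\le2\rho,\qquad \|F(R(a))\|=\mu\|a-R(a)\|\le3\mu\rho=\eta.$$
The path $R(a)$ is continuous and joins $\tilde x$ to $\tilde y$. If it leaves $K$, it meets $\partial K$. ∎

**Theorem 2.** Under Assumptions 1–3, Algorithm 2 returns $\hat x\in C$ with $\|F(\hat x)\|\le\epsilon/2$ with probability at least $4/5$. It uses
$$O\big(n^{19}(N_*+\ln^2\kappa)\big)$$
evaluations. This count, and the inclusion $\hat x\in C\cap B(x_0,5D)$, hold on every run, even if $B(x_0,D)$ contains no solution.

*Proof.* **Parameters.** Since $27^J\le\kappa$,
$$r\le\rho_k,\qquad \eta_k=\frac{3^k9^J\omega}{10M\kappa}\le\omega,\qquad \eta_{k+1}=3\eta_k,\qquad \omega r\le M\eta_k\Lambda_k.$$
As $\|c_{k+1}-c_k\|\le3\rho_k$, the balls $B(c_k,5\rho_k)$ are nested. So all evaluation points and candidates lie in $B(x_0,5D)$.

Applying (3) along segments from $x^*$ gives $\|F\|\le7\kappa\omega$ on that ball. Consequently $\|G_k\|\le\Gamma$ on $B(c_k,3\rho_k)$. Thus every call satisfies the first two conditions listed in Lemma 2. All calls are accurate with probability at least $1-2\sum p_k\ge9/10$, and we now assume that they are.

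**A good scale.** Let $k\le J$ be the largest index for which some $\tilde x_k\in K\cap B(c_k,\rho_k)$ has $\|F(\tilde x_k)\|\le\eta_k/3$. The index $0$ qualifies because of $x^*$.

Suppose $k<J$, and let $\tilde y$ be the zero of $G_k$. By Lemma 4, Lemma 2 applies to step 3 with the point $\tilde y$. Strong monotonicity of $G_k$ and (10) give
$$\frac{\eta_k}{3\rho_k}\|c_{k+1}-\tilde y\|^2\le G_k(c_{k+1})^T(c_{k+1}-\tilde y)\le2\cdot10^{-4}\eta_k\rho_k.$$
Hence $\tilde y\in B(c_{k+1},\rho_{k+1})$. Also $\|F(\tilde y)\|\le\eta_{k+1}/3$, so the maximality of $k$ forces $\tilde y\notin K$. Lemma 4 then supplies $x'\in\partial K\cap B(c_k,3\rho_k)$ with $\|F(x')\|\le\eta_k$.

If $k=J$, put $x'=\tilde x_J$ and note that $\theta_J=1$.

**A good candidate.** The set $K$ is convex with nonempty interior, and $x'\in K$ is interior to $B(c_k,4\rho_k)$. So step 1 at scale $k$ starts from a body, and Lemma 2 applies to it with the point $x'$. We claim that some grid point $v$ satisfies
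$$x:=(1-\theta_k)v+\theta_ko=(1-\theta_k)x'+\theta_kz\quad\text{with } z\in S. \tag{13}$$

If $\theta_k=1$, take $z=o$. Otherwise $k<J$, and $x'\in\partial X$ because $x'\in X\cap\partial K$ and $X\subset K$. Work in the coordinates $\xi$. By (11), $X$ lies in the cube $[-3n^2,3n^2]^n$. Follow an outer normal of $X$ from $x'$ to the boundary of the cube. The point reached projects onto $x'$, and its distance from some cell centre is at most
$$3n^{5/2}/m_k=\theta_k/(2\sqrt n).$$
The projection $v$ of that centre therefore satisfies $v-x'\in\theta_kE/(2\sqrt n)$. By (11), $z=o+(1-\theta_k)(v-x')/\theta_k$ lies in $S$. This proves (13).

Since $21n^2\theta_k\eta_k\Lambda_k\le\omega r$, Lemma 3 gives $\|F(x)\|\le4\omega$. As $x\in K$, the candidate $P_C(x)$ is within $r$ of $x$, so its residual is at most $5\omega$.

**Selection.** Consider round $l$ of step 4, and fix a remaining candidate of least residual. By Markov's inequality, with conditional probability at least $1-3/(50l^2)$ its estimate is accurate and fewer than half of all the estimates are inaccurate. Then some kept candidate has an accurate estimate. If the best candidate is discarded, this kept one has residual at most $\omega/(2l^2)$ larger.

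Summing over $l$, the least residual increases by at most $\omega$, except with probability at most $1/10$. Altogether, $\|F(\hat x)\|\le6\omega=\epsilon/2$ with probability at least $4/5$.

**Count.** There are $O(n9^{J(n-1)})$ candidates. Their number decreases geometrically in step 4, while each estimate costs $O(1+l^6\nu^2)$. So step 4 costs $O(n(1+\nu^2)9^{J(n-1)})$.

By (9), the calls at scale $k$ cost
$$O\big(n^3\ln\kappa+n^{19}(2/9)^k\nu^2\kappa^2/81^J\big).$$
There are $O(\ln\kappa)$ scales. The total is thus
$$O\big(n^3\ln^2\kappa+n^{19}\nu^2\kappa^2/81^J+n(1+\nu^2)9^{J(n-1)}\big).$$
If $m_*\ge1$, then $m_*/9<9^J\le m_*$, and (4) gives the stated bound. If $m_*<1$, then $J=0$, and $\kappa\ge2$ gives $\nu^2<1/3$ and $\nu^2\kappa^2<4/3$. The bound follows again. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $F$ be $L$-Lipschitz. Almost surely, Algorithm 3 has the following properties.

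(a) Every stage ends, and $\hat x_t$ converges to some $\hat x\in\bar C$.

(b) For all large $t$, $\|F(\hat x_t)\|\le2^{-t}$, and the first $t$ stages use $O(2^{4nt/(n+1)}\ln^2t)$ evaluations.

(c) Suppose $\varsigma\operatorname{dist}(x,\bar C)\le\|F(x)\|$ for some $\varsigma>0$ and all $x\in C$ near $\hat x$. Then $\|\hat x_t-\hat x\|=O(2^{-t})$, and stage $t$ uses $O((1+\sigma^24^t)\ln^2t)$ evaluations.

The constants here depend on the problem and on the sample path.

*Proof.* Say that a trial $(c,j)$ *errs* if it passes a point of residual above $\epsilon_t$, or if it passes no point although $B(c,2^j\delta_t)$ meets $\bar C$.

By the Azuma-Hoeffding inequality, at least half of the $\ell$ estimates at an output are inaccurate with probability at most $\mathrm e^{-\ell/8}$. By Theorem 2, a trial therefore errs with probability at most
$$\ell\mathrm e^{-\ell/8}+5^{-\ell}\le16\mathrm e^{-\ell/16}\le4/(tj)^2.$$
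By the Borel-Cantelli lemma, only finitely many trials err. So every stage ends, and $\|F(\hat x_t)\|\le2^{-t}$ for large $t$.

By Theorem 1, $x_t\to x_\infty\in\bar C$. For large $t$ there are two cases.

- If the successful trial is centred at $\hat x_{t-1}$, then $\|\hat x_t-\hat x_{t-1}\|\le5\cdot2^{t/2}\delta_t$. These bounds are summable.
- If it is centred at $x_t$, then $2^j\delta_t\le2\max\{\delta_t,\|x_t-x_\infty\|\}$. So $\hat x_t\to x_\infty$ along such stages.

If the second case occurs finitely often, $\hat x_t$ is a Cauchy sequence. Otherwise it converges to $x_\infty$. In both cases the limit solves (1), which proves (a).

By Theorem 2, a trial $(c,j)$ costs
$$O\big((1+\sigma^24^t)\,2^{2j(n-1)/(n+1)}\ln^2(2tj)\big).$$
The two cases above show that $j\le t+O(1)$. Summing over $j$ and $t$ proves (b).

Under the error bound, $\operatorname{dist}(\hat x_{t-1},\bar C)\le24L\delta_t/\varsigma$ for large $t$. So a trial centred at $\hat x_{t-1}$ succeeds with $j=O(1)$. Then $\|\hat x_t-\hat x_{t-1}\|=O(2^{-t})$, and (c) follows. ∎

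If $\sigma=0$, one may take $\ell=b_k=1$. The logarithms then disappear, and (c) gives R-linear convergence in the number of evaluations, as in [1].

## 4. Worst-case test problems

We now show that the count in Theorem 2 is optimal. Write $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$ and take $x_0=0$. Let $C$ be any closed convex set with
$$\{(u,0):\|u\|\le D\}\subset C\subset\{(u,v):v\ge0\}.$$
Examples are a half-space and a suitably translated orthant.

**Theorem 4.** Let $\kappa\ge10^8$ and $\nu\kappa\ge2$. There is a finite family of problems on $C$, satisfying Assumptions 1–3 with $(\omega/r)$-Lipschitz maps, that has the following property. Suppose a randomized method makes at most $N$ evaluations, anywhere in $\mathbb R^n$. Suppose that on each problem it returns $\hat x\in C$ with $\|F(\hat x)\|\le\epsilon$ with probability at least $2/3$. Then $N\ge10^{-7}N_*$.

*Proof.* The hypotheses give $m_*\ge1$. Put
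$$\bar r=48r,\qquad w=\frac D{8m_*},\qquad \eta=\frac{2\epsilon\bar r}w=\frac{768\,\epsilon m_*}\kappa.$$
Since $m_*\le\kappa^{2/3}$ and $\kappa^{1/3}\ge384$, we have $\eta\le2\epsilon$.

Let $A$ be a maximal $2w$-separated subset of the ball of radius $D$ in $\mathbb R^{n-1}$. Comparing volumes gives $|A|\ge(4m_*)^{n-1}\ge4m_*^{n-1}$.

**The maps.** For $a\in A$, let $\Pi_a(u)$ be the projection of $(u-a)/w$ onto the unit ball. Let $\operatorname{clip}$ be the projection onto $[-1,1]$. Define
$$F_a(u,v)=\Big(\eta\,\Pi_a(u),\ 2\epsilon\operatorname{clip}\big(v/\bar r+\|\Pi_a(u)\|\big)\Big).$$
Then $F_a(a,0)=0$.

For two points $x,x'$, let $\Delta_1$ be the distance between their values of $\Pi_a$, and $\Delta_2$ the distance between their values of $\operatorname{clip}$. The values of $\|\Pi_a\|$ differ by at most $\Delta_1$. Applying (6) to both projections gives
$$\begin{aligned}(F_a(x)-F_a(x'))^T(x-x')&\ge\eta w\Delta_1^2+2\epsilon\bar r(\Delta_2^2-\Delta_1\Delta_2)\\&\ge\epsilon\bar r(\Delta_1^2+\Delta_2^2)\\&\ge\frac{\bar r}{4\epsilon}\|F_a(x)-F_a(x')\|^2.\end{aligned}$$
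So $F_a$ is monotone and Lipschitz with constant $4\epsilon/\bar r=\omega/r$.

The cylinders $V_a=\{(u,v):\|u-a\|<w\}$ are disjoint. On $C\setminus V_a$ the last component of $F_a$ equals $2\epsilon$. A successful output must therefore lie in $V_a$.

**The noise.** Put $\bar F(u,v)=(0,2\epsilon\operatorname{clip}(v/\bar r+1))$ and $H_a=F_a-\bar F$. Then $\|H_a\|=\eta$ outside $V_a$, and $\|H_a\|^2\le8\epsilon^2$ inside. Let
$$q_a(x)=\frac{\|H_a(x)\|^2}{\|H_a(x)\|^2+\sigma^2}.$$
An evaluation at $x$ returns $\bar F(x)+H_a(x)/q_a(x)$ with probability $q_a(x)$, and $\bar F(x)$ otherwise. It is unbiased and has variance at most $\sigma^2$.

Each $x$ lies in at most one cylinder. So by (4),
$$\frac1{|A|}\sum_{a\in A}q_a(x)\le\frac{\eta^2}{\sigma^2}+\frac8{(1+\nu^2)|A|}\le\frac{768^2+2}{N_*}. \tag{14}$$

**The bound.** Fix the method's random seed and answer all its queries with $\bar F$. This determines at most $N$ query points $x^i$ and an output, none of which depends on $a$. On problem $a$, the actual run differs from this one with probability at most $\sum_iq_a(x^i)$. The fixed output is successful for at most one $a$.

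Averaging over $a$ and the seed, and using (14), we get
$$\frac23\le\frac14+\frac{(768^2+2)N}{N_*}.$$
This implies $N\ge10^{-7}N_*$. ∎

**Corollary.** Let $\epsilon\le\sigma$ and $\kappa\ge10^8$. Let $N_{\rm opt}$ be the least evaluation budget that guarantees a feasible point of residual at most $\epsilon$, with probability at least $2/3$, on all problems satisfying Assumptions 1–3. There are absolute constants $c_1,c_2>0$ such that
$$c_1\,\nu^2\kappa^{\frac{2(n-1)}{n+1}}\le N_{\rm opt}\le c_2\min\big\{n^{19},\kappa^{\frac4{n+1}}\big\}\,\nu^2\kappa^{\frac{2(n-1)}{n+1}}.$$
The same holds for the class of $L$-Lipschitz maps, with $\kappa=12LD/\epsilon$.

*Proof.* For $\nu\ge1$, $N_*$ is within a factor $2$ of $\nu^2\kappa^{2(n-1)/(n+1)}$, and $\ln^2\kappa=O(\kappa^{2/3})=O(N_*)$. Apply Theorems 1(b), 2 and 4. ∎

So Algorithm 2 is optimal up to a constant factor in every fixed dimension. Algorithm 1 is optimal up to an absolute constant once $n\ge\ln\kappa$.

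The test maps also satisfy $\|F_a(x)-F_a(x')\|\le6\epsilon\min\{1,\|x-x'\|/(72r)\}$. They are therefore $\alpha$-Hölder with constant $L$ when $72r=(6\epsilon/L)^{1/\alpha}$, for $0<\alpha\le1$. Together with Theorem 2, this shows that for fixed $n,\alpha,L,D$ and $\sigma>0$, the optimal count for $\alpha$-Hölder maps is of order
$$\epsilon^{-2-\frac{2(n-1)}{\alpha(n+1)}}\qquad(\epsilon\to0).$$

## 5. Application of Algorithm 1

Let an image $x^*\in C=[0,1]^n$ be blurred by a matrix $\mathcal A$. Suppose it is recorded through a continuous nondecreasing sensor response $\psi$, applied to each pixel. Each exposure gives $\psi(\mathcal Ax^*)+\xi$, where $\xi$ is fresh centred noise of bounded variance.

As in the approach of Juditsky and Nemirovski [19] to generalized linear models, put
$$F(x)=\mathcal A^T\big(\psi(\mathcal Ax)-\psi(\mathcal Ax^*)\big).$$
This map is continuous and monotone, it vanishes at $x^*$, and one exposure provides an evaluation satisfying Assumption 2. By Theorem 1(a), Algorithm 1 converges almost surely to a feasible zero of $F$. That zero is $x^*$ if $\mathcal A$ is injective and $\psi$ is strictly increasing.

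This includes the gamma response $\psi(t)=\operatorname{sign}(t)|t|^\alpha$ with $0<\alpha<1$, which is not Lipschitz. No numerical experiments are reported here.

## 6. Conclusion

Global convergence of a Dai-Kou-type projection method for (1) holds almost surely with continuity in place of Lipschitz continuity, and with unbiased evaluations of bounded variance in place of exact ones. For Lipschitz maps, fixed $\sigma>0$ and fixed $n\ge2$, the optimal worst-case evaluation count is of order $\epsilon^{-4n/(n+1)}$. This improves the $\tilde O(\epsilon^{-4})$ bound obtainable from recent work. It also shows that the $\tilde O(\epsilon^{-2})$ bounds for variational inequalities cannot extend to constrained equations.

Algorithm 2 computes centroids and John ellipsoids, so it is not intended for large $n$. The factor $n^{19}$ has not been optimized, and finding the right dependence on $n$ for $n<\ln\kappa$ remains open.
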